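# Convergence of Performance-Oriented Iteration on a Grid: A Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Generalized spatially varying coefficient models are fitted to large datasets by performance-oriented iteration, which reselects the smoothing parameters at every reweighted least squares step and is not guaranteed to converge. We study this iteration with $n$ observations, $K$ basis functions and arbitrary quadratic penalties. We assume subexponential errors, balanced leverages, a candidate fit whose bias does not dominate, a starting value near the truth, and a search grid of polylogarithmic size. If $K^3/n$ tends to zero faster than a certain power of $1/\log n$, the iteration converges geometrically with probability tending to one. For restricted likelihood this holds on fixed grids. For generalized cross-validation and $C_p$ it holds after a small random perturbation of the grid, which cannot be omitted, and the limit satisfies an oracle inequality with leading constant one. For these two criteria the exponent is sharp over the class of designs and penalties considered: with $K=n^{1/3+\alpha}$, $0<\alpha<1/6$, there is a negative binomial model with orthogonal design in which, with probability tending to one, the iteration oscillates forever from every starting value.

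**KEYWORDS:** Anti-concentration; Bivariate penalized spline; Generalized cross-validation; Penalized quasi-likelihood; Smoothing parameter selection

## 1. Introduction

Penalized splines are a standard tool for regression with count or binary responses. In the generalized spatially varying coefficient model (GSVCM) of Kim and Wang (2020), the mean of a response $Y$ with covariates $\boldsymbol x$ at location $\boldsymbol s\in\Omega\subset\mathbb R^2$ is $\mu\{\sum_{k=0}^p x_k\beta_k(\boldsymbol s)\}$, where $\mu$ is an inverse link. Each $\beta_k$ is estimated by a spline over a triangulation, with its own smoothing parameter.

For large samples it is expensive to fit the model to convergence at every trial value of these parameters. Kim and Wang therefore use the performance-oriented iteration of Gu (1992), in the form developed by Wood, Goude, and Shaw (2015). Each pass through the data forms a working linear model, chooses the smoothing parameters for that model, and updates the fit. With restricted maximum likelihood (REML) as the criterion, the same scheme underlies the penalized quasi-likelihood method of Breslow and Clayton (1993).

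The criterion changes at every pass and its minimizer can jump, so the iteration can cycle. This difficulty motivated the direct methods of Wood (2008), and recent accounts still record that convergence is not guaranteed (Biessy 2023). Following Wood, Goude, and Shaw (2015), Kim and Wang attribute the failures to ill-conditioning and expect them to become rarer as the sample grows. Their theorem concerns the exact estimator with nonrandom smoothing parameters. Classical optimality results for the selection criteria, such as Li (1986) and Kneip (1994), concern linear smoothers. We know of no theorem that says when the iteration converges or how good its output is.

This article addresses both questions for selection over a finite grid, as in Kim and Wang (2020), under the conditions of Section 2.3 and from a start near the truth. First, the iteration converges with high probability when $n$ exceeds $K^3$ by a polylogarithmic factor and the grid has polylogarithmic size. We do not assume that the best smoothing parameter is unique or identifiable. For generalized cross-validation (GCV) and $C_p$, the grid must be slightly perturbed at random. Second, with these two criteria the output is nearly as accurate as the best fully converged fit on the grid. Third, with the same criteria the iteration can fail with probability tending to one once $K^3$ exceeds $n$ by a power of $n$, even for an orthogonal design.

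The threshold comes from a comparison of two scales. Take two competing fits that are about $K^{1/2}$ standard errors apart. Sampling noise typically changes the difference of their criteria by $K^{1/2}$. Moving from one fit to the other changes the working model, and hence that difference, by up to $K^2/n^{1/2}$. The two effects balance at $K^3=n$.

Section 2 describes the algorithm and states the positive results. Section 3 discusses implementation, Section 4 gives two examples of nonconvergence, and Section 5 concludes. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Penalized Quasi-Likelihood

Let $Y_1,\dots,Y_n$ be independent, with means $\mu(\eta_i^0)$ and variances $V\{\mu(\eta_i^0)\}$, and put $\varepsilon_i=Y_i-\mu(\eta_i^0)$. The dispersion is absorbed into $V$. It need not be known for GCV, because multiplying $V$ by a constant only rescales the criterion and the smoothing parameters.

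Let $Z_i\in\mathbb R^K$ be nonrandom design vectors, and let $D_\lambda=\sum_k\lambda_kD_k$ with $\lambda_k\ge0$ and $D_k$ positive semidefinite. In the GSVCM we condition on the covariates and locations. Then $Z_i$ is the Kronecker product of the covariate vector and the spline basis at the $i$th location, and $D_k$ represents the thin-plate energy of $\beta_k$, summed over triangles.

Write $\rho_j=(\mu')^j/(V\circ\mu)$ for $j=1,2$, and $\eta_i=Z_i^\top\gamma$. The quasi-score and the information are
$$
u(\gamma)=\sum_i\rho_1(\eta_i)\{Y_i-\mu(\eta_i)\}Z_i,\qquad H(\gamma)=\sum_i\rho_2(\eta_i)Z_iZ_i^\top .
$$
For fixed $\lambda$, the penalized estimator solves
$$
u(\gamma)=D_\lambda\gamma. \tag{1}
$$

### 2.2. Performance-Oriented Iteration

At the current value $\gamma$, the unpenalized and penalized fits of the working linear model are
$$
\tilde\gamma=\gamma+H^{-1}u,\qquad \Phi_\lambda(\gamma)=(H+D_\lambda)^{-1}H\tilde\gamma .
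$$
The penalized fit has degrees of freedom $t_\lambda=\operatorname{tr}\{(H+D_\lambda)^{-1}H\}$ and weighted residual sum of squares $P+Q_\lambda$, where
$$
P=\sum_i\frac{\{Y_i-\mu(\eta_i)\}^2}{V\{\mu(\eta_i)\}}-u^\top H^{-1}u,\qquad Q_\lambda=(\tilde\gamma-\Phi_\lambda)^\top H(\tilde\gamma-\Phi_\lambda).
$$
We consider three criteria:
$$
\mathcal C_\lambda(\gamma)=
\begin{cases}
(P+Q_\lambda)(1-t_\lambda/n)^{-2}&\text{(GCV)},\\
Q_\lambda+2t_\lambda&(C_p),\\
Q_\lambda+\Phi_\lambda^\top D_\lambda\Phi_\lambda+\log\det(H+D_\lambda)-\log\det{}_+D_\lambda&\text{(REML)}.
\end{cases}
$$
Here $\det_+$ is the product of the positive eigenvalues. Given a search set $\Lambda$, the iteration is
$$
\lambda^{(j)}\in\arg\min_{\lambda\in\Lambda}\mathcal C_\lambda(\gamma^{(j)}),\qquad \gamma^{(j+1)}=\Phi_{\lambda^{(j)}}(\gamma^{(j)}), \tag{2}
$$
with ties broken arbitrarily. Algorithm 2 of Kim and Wang (2020) with GCV computes (2) by QR updating.

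A *grid* is any set of $M$ vectors $\lambda$. Its *$a$-perturbation* multiplies each vector by its own factor $e^{\omega}$. The $M$ exponents are uniform on $[0,a]$, independent of each other and of the data, and drawn once before the iteration starts.

### 2.3. Asymptotic Results

Let $H_0=\sum_i\rho_2(\eta_i^0)Z_iZ_i^\top$ and $\|\gamma\|^2=\gamma^\top H_0\gamma$, so that distance is measured in standard errors. The following assumptions involve a constant $C_0$ and refer to the unperturbed grid.

**(A1)** For all $i$, $|\eta_i^0|\le C_0$ and $E\exp(|\varepsilon_i|/C_0)\le2$. On $[-C_0-1,C_0+1]$, the functions $\mu$ and $V\circ\mu$ have three continuous derivatives, $\mu'\ne0$ and $V\circ\mu>0$.

**(A2)** $H_0$ is invertible and $\max_iZ_i^\top H_0^{-1}Z_i\le C_0K/n$.

**(A3)** There are $\gamma_0\in\mathbb R^K$ and a grid point $\lambda^\circ$ such that
$$
\max_i|Z_i^\top\gamma_0-\eta_i^0|\le C_0(K/n)^{1/2},\qquad \|(H_0+D_{\lambda^\circ})^{-1}D_{\lambda^\circ}\gamma_0\|\le C_0K^{1/2}\log n .
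$$

**(A4)** (For REML only.) All entries of all grid points lie in $[n^{-C_0},n^{C_0}]$, and $\gamma_0^\top D_{\lambda^\circ}\gamma_0\le C_0K\log^2n$.

Assumption (A1) covers binomial, Poisson and negative binomial responses, and the link need not be canonical. Assumption (A2) says that no leverage greatly exceeds the average. Assumption (A3) says that the basis is rich enough and that at least one grid point does not oversmooth badly. There is no condition on the number of penalties or on their spectra, and they need not commute.

Put $r_n=K^{1/2}\log^2n$ and
$$
\mathcal N=\{\gamma:\|\gamma-\gamma_0\|\le(n/K)^{1/2}/\log^2n\},\qquad \mathcal B=\{\gamma:\|\gamma-\gamma_0\|\le r_n\}.
$$
Let $j_0=0$ if $\gamma^{(0)}\in\mathcal B$, and $j_0=\lceil\log_2n\rceil$ otherwise. Constants $C$ depend only on $C_0$, $\mu$ and $V$, and $n\ge3$.

**Theorem 1.** Assume (A1)–(A3) and one of the following.

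(a) The criterion is REML, $\Lambda$ is a fixed grid, and (A4) holds.

(b) The criterion is GCV or $C_p$, and $\Lambda$ is the $a$-perturbation of a grid, with $(K^3/n)^{1/16}\le a\le1$.

Then, with probability at least
$$
1-CM^2(\log n)^C(K^3/n)^{1/16},
$$
there are $\hat\lambda\in\Lambda$ and a solution $\hat\gamma$ of (1) at $\hat\lambda$ with the following properties. For every $\gamma^{(0)}\in\mathcal N$, we have $D_{\lambda^{(j)}}=D_{\hat\lambda}$ for all large $j$, and
$$
\|\gamma^{(j+1)}-\hat\gamma\|\le q\,\|\gamma^{(j)}-\hat\gamma\|\quad(j\ge j_0),\qquad q=\min\{\tfrac12,\;C(\log n)^C(K^3/n)^{1/8}\}.
$$

The next result compares the output with an oracle that solves (1) at every grid point and knows the truth. Define the loss
$$
\mathcal L(\gamma)=\Big\{\sum_i\rho_2(\eta_i^0)(Z_i^\top\gamma-\eta_i^0)^2\Big\}^{1/2},
$$
and let $\mathcal L^*$ be its infimum over all solutions of (1) and all $\lambda\in\Lambda$.

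**Theorem 2.** Assume (A1)–(A3), and use GCV or $C_p$ on a grid with $M\le n$, either fixed or $a$-perturbed with $a\le1$. There is a constant $C$ such that, if $K^3\le n/(\log n)^C$, then with probability at least $1-Cn^{-8}$,
$$
\mathcal L(\gamma^{(j)})\le\mathcal L^*+C(\log n)^C\qquad\text{for all }\gamma^{(0)}\in\mathcal N\text{ and all }j>j_0 .
$$

Thus the loss is at most $\{1+o(1)\}\mathcal L^*$ whenever $\mathcal L^*$ grows like a power of $n$. For the GSVCM we obtain the following.

**Corollary 1.** Consider an iid sample from a GSVCM on a polygonal domain, with $p$ fixed. Suppose that:

- (A1) holds given the covariates $\mathbf X_i$ and locations $\mathbf S_i$, and the covariates are bounded.
- The density of $\mathbf S$ and the eigenvalues of $E(\mathbf X\mathbf X^\top\mid\mathbf S)$ are bounded away from zero and infinity.
- The splines have smoothness $r$ and degree $d\ge3r+2$ over quasi-uniform triangulations, and each $\beta_k\in\mathcal W^{d+1,\infty}(\Omega)$.
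- $cn^{1/(d+2)}\le K\le n^{1/3-\alpha}$ for some $c,\alpha>0$.
- The grid has polylogarithmic size, has entries in $[n^{-C_0},n^{C_0}]$, and contains a point with all entries at most $K$.

Use GCV or $C_p$ with the perturbation in Theorem 1(b), or REML without it. Let $\gamma_0$ represent the spline approximants of the $\beta_k$ given in Appendix A.6. With probability tending to one, (2) converges to a common limit from every start in $\mathcal N$. For GCV and $C_p$, the limit satisfies the bound of Theorem 2 with probability tending to one, and
$$
\sum_{k=0}^p\|\hat\beta_k-\beta_k\|_{L_2}=O_P\{(K/n)^{1/2}\}.
$$

The choice $K\asymp n^{1/(d+2)}$ is allowed for every such $d$. It gives the usual optimal rate $n^{-(d+1)/(2d+4)}$ for the estimator that the algorithm returns.

## 3. Implementation

Undamped reweighted least squares can diverge even for fixed $\lambda$, so some condition on the start is needed. It can be met without knowing $\gamma_0$. If the quasi-likelihood is strictly concave in the linear predictor, as Kim and Wang (2020) assume, then (1) has at most one solution, which can be found by convex optimization. Lemma 2 below shows that the solution at $\lambda^\circ$ exists and lies in $\mathcal B$ with high probability. One may therefore fit once at a lightly penalized grid point satisfying (A3), and then run (2).

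When $K\le n^{1/3-\alpha}$, the factor $q$ is at most a negative power of $n$. Starting from this pilot fit, any tolerance $n^{-c}$ is reached in a number of passes through the data that does not grow with $n$.

The perturbation adds no evaluations of the criterion, and its size $a$ may tend to zero. Using a small random perturbation to isolate an optimum is a familiar device in the analysis of algorithms (Mulmuley, Vazirani, and Vazirani 1987).

## 4. Examples of Nonconvergence

The first example shows that the exponent in Theorem 1(b) cannot be improved. Divide the domain into $K$ cells with $N=n/K$ observations each, and fit an intercept that is constant on each cell. The responses are negative binomial with $V(\mu)=\mu+\mu^2$ and the log link. There is one smoothing parameter, and
$$
D_\lambda=\lambda\operatorname{diag}(n^2,1,\dots,1),\qquad \gamma_0=(c,0,\dots,0)^\top,
$$
where $c>0$ solves $\frac N2c^2(1+\frac34c)=K$ and $\gamma_0$ is the true coefficient vector.

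**Theorem 3.** In this model, let $n^{1/3+\alpha}\le K\le n^{1/2-\alpha}$ for some $\alpha>0$, and use GCV or $C_p$. Let $\Lambda\subset[0,\infty)$ be any compact set with $\min\Lambda\le3n^{-3}$ and $\max\Lambda\ge n^2$. Then (A1)–(A3) hold. With probability tending to one, simultaneously for all such $\Lambda$ and all starting values,
$$
\|\gamma^{(j+1)}-\gamma^{(j)}\|\ge\tfrac12K^{1/2}\qquad\text{for all large }j .
$$

The theorem covers fixed grids, perturbed grids and exact minimization over an interval. The oscillation has the same order as the whole estimation error of the unpenalized fit. The ratio $K^3/n$ is also critical in the Wilks expansions of Andresen and Spokoiny (2014), where it governs the accuracy of a quadratic approximation to the likelihood.

The second example shows that the perturbation in Theorem 1(b) is needed.

**Proposition 1.** Take two cells of $n/2$ Poisson observations with the log link, true coefficients $\gamma_0=(1,1)^\top$, and $D_\lambda=\operatorname{diag}(\lambda_1,\lambda_2)$. Let $\Lambda=\{(\tau,0),(0,\tau)\}$ with $\tau=n^{1/2}\log n$. Then (A1)–(A3) hold. With probability tending to one, the iteration with GCV or $C_p$ converges from no starting value.

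## 5. Conclusion

Under (A1)–(A3), on a perturbed grid of polylogarithmic size and from a start near the truth, performance-oriented iteration with GCV or $C_p$ converges and is nearly as accurate as the oracle once $n$ exceeds $K^3$ by a polylogarithmic factor. Above this threshold it can fail without any collinearity.

Three questions remain open. The convergence theorem does not cover exact minimization over a continuum of smoothing parameters. We have not shown that the exponent is sharp for REML. Finally, Theorem 3 uses a specially chosen penalty and a truth that varies with $n$, so thin-plate penalties with fixed smooth coefficient functions may allow finer triangulations than Corollary 1 does.

## Appendix: Proofs

### A.1. Notation and Probability Bounds

Put
$$
\kappa=(K/n)^{1/2},\qquad \zeta=\kappa K^{1/2},\qquad \delta=\kappa K=(K^3/n)^{1/2}.
$$
The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide factors $C(\log n)^C$. An explicit $C$ and the symbol $\asymp$ hide no logarithms. In A.1–A.5 we may assume that $n$ is large and that $\delta$ is smaller than a sufficiently high power of $1/\log n$, since otherwise Theorems 1 and 2 assert nothing.

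After a linear change of coordinates, $H_0=I$. Then $\|Z_i\|\le C\kappa$ and $\sum_iZ_iZ_i^\top\preceq CI$. Consequently, for every $x\in\mathbb R^n$,
$$
\Big\|\sum_ix_iZ_i\Big\|\le C\|x\|_2,\qquad \Big\|\sum_ix_iZ_iZ_i^\top\Big\|_F\le C\kappa\|x\|_2. \tag{3}
$$
Define
$$
\bar\gamma=\sum_i\rho_2(\eta_i^0)\eta_i^0Z_i,\qquad \xi=\sum_i\rho_1(\eta_i^0)\varepsilon_iZ_i,\qquad y=\bar\gamma+\xi .
$$
Then $E\xi=0$, $\operatorname{cov}\xi=I$ and $\|\bar\gamma-\gamma_0\|\le CK^{1/2}$. For a symmetric matrix $G$, let $\|G\|_*^2=\|G\bar\gamma\|^2+\|G\|_F^2$.

For a candidate $\lambda$, write $A=(I+D_\lambda)^{-1}$ and $B=I-A$. Primes on such quantities refer to a second candidate $\lambda'$. For each pair put
$$
G_1=A-A'=B'-B,\qquad G_2=B'^2-B^2 .
$$
The *separation* of the pair is $s=\|G_1\|_*$ for REML, and $s=\|G_1\|_*+\|G_2\|_*$ for GCV and $C_p$. It vanishes only if $D_\lambda=D_{\lambda'}$.

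We use two probability bounds.

**(F1)** A polynomial of degree at most two in the $\varepsilon_i$ is within $C\log^2n$ times the Euclidean norm of its nonconstant coefficients of its mean, with probability at least $1-n^{-10}$. This follows from Bernstein's inequality and Götze, Sambale, and Sinulis (2021, Proposition 1.1). In particular, $\|\sum_i\varepsilon_iv_i\|\le C\log n\,(\sum_i\|v_i\|^2)^{1/2}$ with the same probability, for nonrandom vectors or matrices $v_i$ in the Euclidean norm.

**(F2)** For nonrandom symmetric $G\ne0$ and $h\ge\kappa$,
$$
\sup_x\Pr(|y^\top Gy-x|\le h\|G\|_*)\lesssim h^{1/2}+\kappa^{1/8}.
$$

To prove (F2), write $\xi=\sum_i\tilde\varepsilon_iz_i$ with standardized errors $\tilde\varepsilon_i$, where $\sum_iz_iz_i^\top=I$ and $\|z_i\|\le C\kappa$. Since $\sum_i(z_i^\top Gz_i)^2\le C\kappa^2\|G\|_F^2$, (F1) shows that the centered diagonal part of $y^\top Gy$ is $O(\kappa\|G\|_*)$. The remaining multilinear polynomial has variance $\asymp\|G\|_*^2$. The sum of its squared coefficients involving any one variable is at most $C\kappa^2\|G\|_*^2$.

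For a multilinear quadratic of variance one in independent standardized variables with bounded third moments, with all these sums at most $\tau$, Gaussian replacement changes the distribution function by at most $C\tau^{1/16}$ (Mossel, O'Donnell, and Oleszkiewicz 2010, Theorem 2.1). A Gaussian quadratic of variance one gives an interval of length $h$ probability at most $Ch^{1/2}$ (Carbery and Wright 2001). These two results give (F2).

Let $\mathcal E_0$ be the event on which

- $\max_i|\varepsilon_i|\le C\log n$ and $\|\xi\|\le CK^{1/2}\log n$;
- $\sum_i\rho_1'(\eta_i^0)\varepsilon_iZ_iZ_i^\top$ and $\sum_i\{\rho_1(Z_i^\top\gamma_0)-\rho_1(\eta_i^0)\}\varepsilon_iZ_i$ have norm at most $C\zeta\log n$;
- $|\sum_i\varepsilon_i^2/V\{\mu(\eta_i^0)\}-n|\le Cn^{1/2}\log^2n$;
- $\|G\xi\|\le C\log n\,\|G\|_F$ for $G=AB$ and $G=AB^2$ at every unperturbed grid point.

This event does not involve the perturbation. Let $\mathcal E\subset\mathcal E_0$ also require the last bound for $G_1$ and $G_2$ for every pair in $\Lambda$. By (F1), $\Pr(\mathcal E^c)\le CM^2n^{-10}$.

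### A.2. Localization

At a point $\gamma$, put $E=H-I$, $T=(H+D_\lambda)^{-1}$, $\Phi=\Phi_\lambda(\gamma)$ and $e=\tilde\gamma-\Phi$. Define
$$
y_\lambda=H\tilde\gamma-E\Phi=\gamma+u+E(\gamma-\Phi).
$$
From $(H+D_\lambda)\Phi=H\tilde\gamma$ we obtain the exact identities
$$
\Phi=Ay_\lambda,\qquad He=By_\lambda,\qquad T=(I-TE)A,\qquad T-T'=(I-TE)G_1(I-ET'). \tag{4}
$$
The last one follows from $T-T'=T(D_{\lambda'}-D_\lambda)T'$. The derivative of $u$ is $-H+W$, where
$$
W=\sum_i\rho_1'(\eta_i)\{Y_i-\mu(\eta_i)\}Z_iZ_i^\top .
$$

Call a candidate *admissible* if $\|B\bar\gamma\|\le r_n/10$ at its unperturbed value. This property is nonrandom. The perturbation preserves the eigenvectors of $B$ and multiplies $\|B\bar\gamma\|$ by a factor between $1$ and $3$.

**Lemma 1.** On $\mathcal E_0$, every sequence (2) started in $\mathcal N$ lies in $\mathcal B$ for $j\ge j_0$. Every candidate selected at a point of $\mathcal B$ is admissible, and so is $\lambda^\circ$.

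*Proof.* Let $\|\gamma-\gamma_0\|\le x$, where $r_n\le x\le1/(\kappa\log^2n)$. Then $\|\eta-\eta^0\|_2\le Cx$ and $\|\eta-\eta^0\|_\infty\le C\kappa x$. We claim that
$$
\begin{gathered}
\|E\|_F\le C\kappa x,\qquad \|W\|\le C\kappa x\log n,\\
\|\gamma+u-y\|\le C\kappa x^2\log n,\qquad |P-n|\le Cn^{1/2}x\log^2n .
\end{gathered} \tag{5}
$$
The first two bounds follow from (3) and the definition of $\mathcal E_0$. For the third, Taylor expansion about $\eta^0$ gives $\|\gamma_0+u(\gamma_0)-y\|\le C\zeta\log n$, and the derivative of $\gamma+u$ is $W-E$. In particular, $\|u\|\le Cx$. The fourth bound follows because the gradient in $\eta$ of the sum in $P$ has norm at most $Cn^{1/2}\log^2n$.

Put $x_1=x/\log n\ge K^{1/2}\log n$. By (5), both $y$ and $\tilde\gamma$ are within $Cx_1$ of $\gamma_0$, and $0\le P\le Cn$. By (4), $\|He-By\|\le Cx_1+\|E\|\|e\|$. Hence every candidate satisfies
$$
\|e\|\le C(\|By\|+x_1),\qquad \|By\|\le C(\|e\|+x_1). \tag{6}
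$$
Assumption (A3) now gives $Q_{\lambda^\circ}\le Cx_1^2$. It also shows that $\lambda^\circ$ is admissible.

Every selected $\lambda$ has $Q_\lambda\le Cx_1^2$ as well. For $C_p$, this follows from $Q_\lambda\le Q_{\lambda^\circ}+2K$. For GCV, it follows from $P+Q_\lambda\le(P+Q_{\lambda^\circ})(1+3K/n)$. For REML,
$$
Q_\lambda+\Phi^\top D_\lambda\Phi=\min_v\{(\tilde\gamma-v)^\top H(\tilde\gamma-v)+v^\top D_\lambda v\}.
$$
At $\lambda^\circ$ this minimum is at most $Cx_1^2$, as we see by taking $v=\gamma_0$. By (A4), the determinant terms vary by at most $CK\log n$ over the grid, and the bound follows.

Thus a selected candidate has $\|\Phi-\gamma_0\|\le Cx_1\le x/2$ and, by (6), $\|B\bar\gamma\|\le Cx_1$. The first bound shows that the sequence enters $\mathcal B$ within $j_0$ steps and stays there. The second, with $x=r_n$, gives admissibility. ∎

### A.3. Comparing Two Candidates

For a pair of candidates, let $\Gamma(\gamma)=\mathcal C_\lambda(\gamma)-\mathcal C_{\lambda'}(\gamma)$. For GCV and $C_p$, put $\Gamma^0=-y^\top G_2y+2\operatorname{tr}G_1$. For REML, let $\Gamma^0$ be $-y^\top G_1y$ plus the difference of the determinant terms evaluated at $H=I$. The error bounds in the next lemma are proportional to $s$, so they remain useful for nearly identical candidates.

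**Lemma 2.** Let $\lambda,\lambda'$ be admissible.

(i) On $\mathcal E_0$, we have $y_\lambda=y+O(\delta)$ throughout $\mathcal B$. The map $\Phi_\lambda$ sends $\mathcal B$ into itself with Lipschitz constant $O(\zeta)$, so it has a unique fixed point $\gamma_\lambda\in\mathcal B$.

(ii) On $\mathcal E$, throughout $\mathcal B$,
$$
\|\Phi_\lambda-\Phi_{\lambda'}\|\lesssim s,\qquad |\Gamma-\Gamma^0|\lesssim\delta s,\qquad \|\nabla\Gamma\|\lesssim\zeta s .
$$

*Proof.* (i) By (6), $\|e\|\lesssim K^{1/2}$, and so $\|\gamma-\Phi\|\lesssim K^{1/2}$. Then (5) gives $y_\lambda=y+O(\delta)$. Hence $\Phi=Ay+O(\delta)$, which is within $3r_n/10+o(r_n)$ of $\gamma_0$.

Let a dot denote differentiation in $\gamma$ along a unit vector $h$. By (3), $\|\dot H\|_F\le C\kappa$. Differentiating $(H+D_\lambda)\Phi=H\gamma+u$ gives
$$
\dot\Phi=Tk,\qquad k=\dot H(\gamma-\Phi)+Wh,\qquad \|k\|\lesssim\zeta .
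$$

(ii) Put $w=\Phi-\Phi'$. By (4), $w=(I-TE)G_1y_{\lambda'}$. Therefore $\|w\|\lesssim s$. Also $\|T-T'\|_F\le Cs$.

*The $C_p$ criterion.* Put $m=H(e+e')$, so that $Q_\lambda-Q_{\lambda'}=-w^\top m$ and $\|m\|\lesssim K^{1/2}$. Each of $m$, $(I-ET)m$ and $(I-ET')m$ equals $(B+B')y+O(\delta)$. The identity
$$
G_1(B+B')=2G_2-(B+B')G_1
$$
shows that $\|G_1(B+B')y\|\lesssim s$ and that $y^\top G_1(B+B')y=y^\top G_2y$. By (4), it follows that
$$
w^\top m=y_{\lambda'}^\top G_1(I-ET)m=y^\top G_2y+O(\delta s),\qquad \|(T-T')m\|\lesssim s .
$$
Next, $\dot m=(I-HT)k+(I-HT')k'$ and $\dot w=(T-T')k-T'\dot Hw$. Hence
$$
|\dot w^\top m+w^\top\dot m|\lesssim\zeta\|(T-T')m\|+\kappa\|w\|\|m\|+\zeta\|w\|\lesssim\zeta s .
$$
For the traces, (4) and (5) give $t_\lambda-t_{\lambda'}=\operatorname{tr}G_1+O(\zeta s)$. Since $\dot t_\lambda=\operatorname{tr}\{\dot H(T-THT)\}$, we also have
$$
|\dot t_\lambda-\dot t_{\lambda'}|\le C\|\dot H\|_F\|T-T'\|_F\le C\kappa s .
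$$
This proves (ii) for $C_p$.

*The GCV criterion.* Write $t=t_\lambda$ and $t'=t_{\lambda'}$. Then
$$
\Gamma=c_1(Q_\lambda-Q_{\lambda'})+c_2(t-t'),\qquad c_1=\frac{n^2}{(n-t)^2},\quad c_2=\frac{(P+Q_{\lambda'})\,n^2(2n-t-t')}{(n-t)^2(n-t')^2}. \tag{7}
$$
By (5), $c_1=1+O(\kappa)$ and $c_2=2+O(\kappa)$. Both have derivatives $O(n^{-1/2})$, because $\dot P$, $\dot Q_{\lambda'}$, $\dot t$ and $\dot t'$ are $O(n^{1/2})$. Both $Q_\lambda-Q_{\lambda'}$ and $t-t'$ are $O(K^{1/2}s)$. The bounds for $C_p$ therefore carry over.

*The REML criterion.* The first two terms of the criterion contribute
$$
-(H\tilde\gamma)^\top(T-T')H\tilde\gamma=-y_\lambda^\top G_1y_{\lambda'}=-y^\top G_1y+O(\delta s)
$$
to $\Gamma$. The derivative of this contribution is $-w^\top(k+k')=O(\zeta s)$. The determinant terms have derivative $\operatorname{tr}\{(T-T')\dot H\}=O(\kappa s)$. Integrating the same formula along the segment from $I$ to $H$ shows that they differ from their value at $I$ by $O(\zeta s)$. ∎

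### A.4. Near Ties Are Unlikely

**Lemma 3.** Under the assumptions of Theorem 1, for each admissible pair,
$$
\Pr\Big[\mathcal E,\ s>0,\ \max\{|\Gamma(\gamma_\lambda)|,|\Gamma(\gamma_{\lambda'})|\}\le\delta^{-1/4}\zeta s^2\Big]\lesssim\delta^{1/8}.
$$

*Proof.* Admissibility gives $s\lesssim K^{1/2}$. On the stated event, Lemma 2 therefore gives $|\Gamma^0|\lesssim\delta^{3/4}s$. For REML, (F2) with $G=G_1$ completes the proof.

Now consider GCV and $C_p$. If the perturbation is such that $\|G_2\|_*\ge\delta^{1/2}s$, then $|\Gamma^0|\lesssim\delta^{1/4}\|G_2\|_*$. Given the perturbation, this has probability $O(\delta^{1/8})$ by (F2).

It remains to treat $\|G_2\|_*<\delta^{1/2}s$, where sampling noise may fail to separate the pair. Define
$$
\sigma=\|AB\|_*,\qquad \sigma'=\|A'B'\|_*,\qquad \nu'=\|A'B'^2\|_*
$$
at the *unperturbed* grid points, and label the pair so that $\sigma\le\sigma'$. The perturbation changes each eigenvalue of these three matrices by a bounded factor. Since $G_1=G_2+A'B'-AB$, in the remaining case we have
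$$
0<s\le C\sigma',\qquad \|G_2\|_*\le C\delta^{1/2}\sigma'. \tag{8}
$$
Condition on the data in $\mathcal E_0$ and on the perturbation of $\lambda$. Let $\omega\in[0,a]$ be the exponent that perturbs $\lambda'$. Each eigenvalue $b$ of $B'$ satisfies $\partial_\omega b=b(1-b)$.

*Case 1: $\nu'\ge\delta^{1/4}\sigma'$.* In the common eigenbasis we see that
$$
\|B'(\omega_1)^2-B'(\omega_2)^2\|_*\ge C^{-1}|\omega_1-\omega_2|\,\nu' .
$$
The values of $\omega$ satisfying (8) thus form a set of diameter at most $C\delta^{1/4}$. Its probability is at most $C\delta^{1/4}/a\le C\delta^{1/8}$.

*Case 2: $\nu'<\delta^{1/4}\sigma'$.* We work at the point $\gamma=\gamma_\lambda$, which does not depend on $\omega$. Choose an $H$-orthonormal eigenbasis of $B_H=I-T'H$; it can be chosen independently of $\omega$. Let $b_i$ be the eigenvalues, let $a_i=1-b_i$, and let $x_i$ be the coordinates of $\tilde\gamma$. Then
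$$
Q_{\lambda'}=\sum_ib_i^2x_i^2,\qquad t_{\lambda'}=\sum_ia_i,\qquad \partial_\omega b_i=a_ib_i .
$$
For the operator $L=\partial_\omega^3-\partial_\omega$, direct differentiation gives
$$
La_i=6a_i^2b_i^2,\qquad Lb_i^2=6a_i^2b_i^2(1-4b_i).
$$
Put $v=T'He'$, whose coordinates are $a_ib_ix_i$, and put $\Sigma=\sum_ia_i^2b_i^2$. Then
$$
LQ_{\lambda'}=6v^\top Hv-24v^\top HB_Hv,\qquad Lt_{\lambda'}=6\Sigma,\qquad |L(t_{\lambda'}^2)|\le18K\Sigma .
$$
The last bound uses $L(t^2)=2t\,Lt+6\,\partial_\omega t\,\partial_\omega^2t$ and $(\sum_ia_ib_i)^2\le K\Sigma$.

For $C_p$, let $F(\omega)=-\Gamma(\gamma_\lambda)$. For GCV, let $F(\omega)=P+Q_{\lambda'}-\mathcal C_\lambda(1-t_{\lambda'}/n)^2$, where $\mathcal C_\lambda\in[n/2,2n]$ does not depend on $\omega$. In both cases $|F|\le|\Gamma(\gamma_\lambda)|$ and
$$
LF\ge6v^\top Hv-24v^\top HB_Hv+5\Sigma. \tag{9}
$$

On $\mathcal E_0$, uniformly in $\omega$,
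$$
\sigma'\lesssim\|A'B'y\|+\|A'B'\|_F\lesssim\sigma',\qquad \|A'B'^2y\|\lesssim\delta^{1/4}\sigma'.
$$
By (4), $v=(I-T'E)A'B'y_{\lambda'}=A'B'y+O(\delta\sigma')$ and $\|B_H-B'\|\lesssim\zeta$. Hence $\|B_Hv\|\lesssim\delta^{1/4}\sigma'$. Since $I/2\preceq H\preceq2I$, the min–max principle gives $\Sigma\asymp\|A'B'\|_F^2$. Substituting in (9) yields $LF\gtrsim\sigma'^2$ on all of $[0,a]$.

The function $f(x)=xF(\log x)$ satisfies $f'''(x)=x^{-2}(LF)(\log x)\gtrsim\sigma'^2$. If $f'''\ge m_0>0$ on an interval, then $\{|f|\le h\}$ has measure at most $C(h/m_0)^{1/3}$. Indeed, a set of measure $\ell$ contains four points at least $\ell/4$ apart, and their third divided difference is at least $m_0/6$ and at most $Ch/\ell^3$.

By (8), the event in the lemma requires $|F|\le C\delta^{-1/4}\zeta\sigma'^2\le C\delta^{3/4}\sigma'^2$. Its conditional probability is therefore $O(\delta^{1/4}/a)=O(\delta^{1/8})$. ∎

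### A.5. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Work on $\mathcal E$ and exclude the event of Lemma 3 for every admissible pair. The total probability lost is $O(M^2\delta^{1/8})$.

Lemma 2 gives $\|\gamma_\lambda-\gamma_{\lambda'}\|\lesssim s$. Suppose that $s>0$ and that $\Gamma$ vanishes at some $\gamma^\dagger\in\mathcal B$. The gradient bound gives
$$
\delta^{-1/4}\zeta s^2<\max\{|\Gamma(\gamma_\lambda)|,|\Gamma(\gamma_{\lambda'})|\}\lesssim\zeta s\,(\|\gamma^\dagger-\gamma_\lambda\|+s).
$$
The last term can be absorbed on the left, so
$$
s\lesssim\delta^{1/4}\|\gamma^\dagger-\gamma_\lambda\|. \tag{10}
$$
This also holds when $s=0$.

Let $j\ge j_0$, $\lambda=\lambda^{(j)}$, $\lambda'=\lambda^{(j+1)}$ and $x_j=\|\gamma^{(j+1)}-\gamma^{(j)}\|$. Both candidates are admissible by Lemma 1. Since $\Gamma(\gamma^{(j)})\le0\le\Gamma(\gamma^{(j+1)})$, there is a zero $\gamma^\dagger$ on the segment between the two iterates. Because $\Phi_\lambda$ has Lipschitz constant at most $1/2$, both endpoints are within $2x_j$ of $\gamma_\lambda$. By (10), $s\lesssim\delta^{1/4}x_j$. Therefore
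$$
x_{j+1}\le\|(\Phi_{\lambda'}-\Phi_\lambda)(\gamma^{(j+1)})\|+\|\Phi_\lambda(\gamma^{(j+1)})-\Phi_\lambda(\gamma^{(j)})\|\lesssim\delta^{1/4}x_j .
$$
Thus the iterates converge to some $\hat\gamma$, and the separations of consecutive candidates tend to zero. As $\Lambda$ is finite, the penalty is eventually a constant $D_{\hat\lambda}$. By continuity, $\hat\gamma=\gamma_{\hat\lambda}$ solves (1), and $\hat\lambda$ minimizes the criterion at $\hat\gamma$.

Finally, take any $\gamma\in\mathcal B$ and any $\lambda$ selected there. The function $\Gamma$ for the pair $(\hat\lambda,\lambda)$ vanishes between $\hat\gamma$ and $\gamma$. By (10) and Lemma 2,
$$
\|\Phi_\lambda(\gamma)-\hat\gamma\|\lesssim s+\zeta\|\gamma-\hat\gamma\|\lesssim\delta^{1/4}\|\gamma-\hat\gamma\| .
$$
This gives the stated rate and shows that the limit is the same for every start. ∎

*Proof of Theorem 2.* For each candidate put
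$$
R_\lambda=\|B\bar\gamma\|^2+\|A\|_F^2,\qquad U_\lambda=\|By\|^2+2\operatorname{tr}A-\|\xi\|^2 .
$$
Given the perturbation, both $U_\lambda$ and $\|Ay-\bar\gamma\|^2$ are quadratic polynomials in the errors, with mean $R_\lambda$ and coefficient norm at most $CR_\lambda^{1/2}$. By (F1), we may work on $\mathcal E$ and assume that both equal $R_\lambda+O(R_\lambda^{1/2})$ for every candidate.

Let $\lambda$ be selected at a point of $\mathcal B$, and let $\gamma^+$ be the next iterate. The proof of Lemma 1 gives $\|\gamma^+-\bar\gamma\|=o(r_n)$, and Lemma 2 gives $\gamma^+=Ay+O(\delta)$. Let $\gamma'$ solve (1) at some $\lambda'\in\Lambda$. We show that
$$
\|\gamma^+-\bar\gamma\|\le\|\gamma'-\bar\gamma\|+O(1). \tag{11}
$$
This is immediate if $\|\gamma'-\bar\gamma\|\ge r_n/20$. Otherwise $\gamma'\in\mathcal B$, and (4) and (5) give $\gamma'=A'y+O(\delta)$, so $\lambda'$ is admissible.

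Now $\Gamma^0=U_\lambda-U_{\lambda'}$ and $s\le C(R_\lambda^{1/2}+R_{\lambda'}^{1/2})$. Since $\Gamma\le0$, Lemma 2 yields $R_\lambda-R_{\lambda'}\lesssim R_\lambda^{1/2}+R_{\lambda'}^{1/2}$. Thus $R_\lambda^{1/2}\le R_{\lambda'}^{1/2}+O(1)$. As $\|Ay-\bar\gamma\|=R_\lambda^{1/2}+O(1)$ for every candidate, (11) follows.

By orthogonality, $\mathcal L(\gamma)^2=\|\gamma-\bar\gamma\|^2+\mathcal L(\bar\gamma)^2$. Hence (11) implies the theorem. ∎

### A.6. Proof of Corollary 1

Let $|\triangle|$ be the mesh size, so that $K\asymp|\triangle|^{-2}$. Every vector $f$ of splines satisfies $\|f\|_\infty^2\le CK\|f\|_{L_2}^2$, by the inverse inequality on each triangle. The design assumptions give $E[\rho_2(\eta^0)\{\mathbf X^\top f(\mathbf S)\}^2]\asymp\|f\|_{L_2}^2$. Since $K\log n/n\to0$, the matrix Chernoff inequality (Tropp 2012) shows that the empirical version of this quadratic form is within a factor of two of its expectation, with probability tending to one. This proves (A2).

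For $d\ge3r+2$, each $\beta_k$ has a spline approximant with uniform error at most $C|\triangle|^{d+1}$ and bounded second derivatives on the triangles (Lai and Schumaker 2007, chap. 10). Let $\gamma_0$ represent these approximants. The lower bound on $K$ gives $|\triangle|^{d+1}\le C(K/n)^{1/2}$. At the grid point with entries at most $K$, we have $\gamma_0^\top D_{\lambda^\circ}\gamma_0\le CK$. Since $B^2\preceq B\preceq D_{\lambda^\circ}$, both (A3) and (A4) hold. Theorems 1 and 2 now apply given the design.

Finally, $\gamma_{\lambda^\circ}=Ay+O(\delta)$, $\|B\bar\gamma\|\le CK^{1/2}$ and $E\|\xi\|^2=K$. Hence $\mathcal L^*/K^{1/2}$ is bounded in probability. By Theorem 2, so is $\|\hat\gamma-\gamma_0\|/K^{1/2}$. The norm equivalence above and the approximation bound give the $L_2$ rate. ∎

### A.7. Proofs for Section 4

We return to the original cell coordinates. Assumptions (A1)–(A3) are immediate in both examples. Let $\bar Y_k$ be the mean of cell $k$, and put $\ell_k=\log\bar Y_k$. With the log link, the working mean and weight of the cell are
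$$
f_k=\gamma_k-1+\exp(\ell_k-\gamma_k),\qquad w_k=N\rho_2(\gamma_k).
$$
With $b_k=(D_\lambda)_{kk}/\{w_k+(D_\lambda)_{kk}\}$, the update of $\gamma_k$ is $(1-b_k)f_k$. Also $Q_\lambda=\sum_kw_kf_k^2b_k^2$ and $t_\lambda=\sum_k(1-b_k)$.

*Proof of Theorem 3.* Here $c\asymp K/n^{1/2}$. Both $c$ and $1/(cK^{1/2})$ are at most $Cn^{-\alpha}$, so any term $O(N^{-1/2})$ is $o(c^2)$ and any term $O(K^{1/2})$ is $o(Kc)$. By (F1), with probability tending to one, the first three conditions defining $\mathcal E_0$ hold, and
$$
\max_k|\ell_k-\gamma_{0k}|\le CN^{-1/2}\log n,\qquad \sum_{k\ge2}\tfrac N2(\bar Y_k-1)^2=K+O(K^{1/2}).
$$
This event does not involve $\Lambda$ or the starting value. We work on it.

*Step 1: every sequence approaches the truth.* We have $f_k\ge\ell_k$, so $\gamma_k\ge-|\ell_k|$ after one step. The interval $I_k=[-|\ell_k|,\,2|\ell_k|+1/n]$ is invariant, because it contains zero and $\ell_k\le f_k\le\ell_k+(\gamma_k-\ell_k)^2$ on it. To the right of $I_k$, we have $f_k\le\gamma_k-\{1-\exp(-1/n)\}$. After finitely many steps, therefore, $\gamma_k\in I_k$ for all $k$. The iterate then lies in $\mathcal B$, and (5), which needs only $r_n\le1/(\kappa\log^2n)$, gives $P=n+O\{(nK)^{1/2}\}$.

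*Step 2: the criterion has two competing regions.* Put $b=\lambda/(\lambda+N/2)$ and $J=w_1f_1^2$. For $k\ge2$,
$$
w_kf_k^2=\tfrac N2(\bar Y_k-1)^2+O(N^{-1/2}),\qquad b_k=b+O(N^{-1/2}).
$$
Moreover, $KN^{-1/2}\le K^{1/2}$, and GCV differs from $P+Q_\lambda+2t_\lambda$ by $O(KN^{-1/2})$. Up to a term free of $\lambda$, both criteria therefore equal
$$
Jb_1^2+K(1-b)^2+O(K^{1/2}),
$$
uniformly in $\lambda\ge0$. Taylor expansion gives $f_1=c+\frac12(\gamma_1-c)^2+o(c^2)$ and $w_1=\frac N2\{1+\frac12\gamma_1+o(c)\}$. By the definition of $c$,
$$
J=K\Big\{1+\frac{\gamma_1}2+\frac{(\gamma_1-c)^2}c-\frac{3c}4+o(c)\Big\}. \tag{12}
$$

Call $\lambda$ *low* if $\lambda\le N/n$, and *high* otherwise. A low value has $b\le2/n$, and a high value has $1-b_1\le1/n$. Using the two extreme points of $\Lambda$, we see that the infimum over low values is $K+O(K^{1/2})$ and the infimum over high values is $J+O(K^{1/2})$.

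A selected low value has $Jb_1^2=O(K^{1/2})$, so $b_1=o(1)$ and the next $\gamma_1$ is $c+o(c)$. A selected high value makes the next $\gamma_1$ equal to $o(c)$.

*Step 3: each region leads to the other.* If $\gamma_1=o(c)$, then (12) gives $J=K+Kc/4+o(Kc)$, so a low value is selected. If $\gamma_1=c+o(c)$, then $J=K-Kc/4+o(Kc)$, so a high value is selected. All error terms are uniform in the iteration number. Thus $\gamma_1$ alternates forever between the two states, and each step has norm at least $\{1+o(1)\}(N/2)^{1/2}c=\{1+o(1)\}K^{1/2}$. ∎

*Proof of Proposition 1.* Put $N=n/2$ and $b=\tau/\{N\exp(1)\}\asymp n^{-1/2}\log n$. With probability tending to one, $\ell_1$ and $\ell_2$ equal $1+o(b)$ and $\mathcal E_0$ holds.

Any limit of (2) solves (1) for a candidate that minimizes the criterion at that limit. By symmetry, suppose that the candidate is $\lambda=(\tau,0)$, and let $\lambda'=(0,\tau)$. Then $\gamma_2=\ell_2$ and $N\{\exp(\ell_1)-\exp(\gamma_1)\}=\tau\gamma_1$, so $\gamma_1=1-b+o(b)$.

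At this point $f_1,f_2=1+o(b)$ and $w_1/w_2=1-b+o(b)$. Penalizing cell $k$ gives $Q=\tau^2f_k^2w_k/(w_k+\tau)^2\asymp nb^2$. Hence $Q_\lambda/Q_{\lambda'}=1+b+o(b)$, so $Q_\lambda-Q_{\lambda'}\ge C^{-1}nb^3$. On the other hand, $|t_\lambda-t_{\lambda'}|\le Cb^2$. Since $nb\to\infty$, the candidate $\lambda'$ is strictly better under $C_p$, and by (7) also under GCV. This is a contradiction. ∎
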